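# Power Spectrum Signatures Stably Determine Randomly Perturbed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power spectrum signature of a vertex is its spectral measure with respect to the graph Laplacian. It is known to be stable in the Wasserstein metric, but it discards the sign of every eigenvector entry. We prove a converse to stability. After a small random perturbation of an arbitrary graph on $n$ vertices, with high probability, every graph with nearby vertex signatures is itself nearby. The inverse bound is Lipschitz with a polynomial constant, and under Gaussian noise it is also Hölder with a constant independent of $n$. It follows that order $n$ quantiles per vertex are necessary and sufficient to recover the perturbed Laplacian to a small fixed accuracy. The heat kernel signature carries the same information in exact arithmetic, yet fails at this task even at precision $\exp(-c\sqrt{n/\log n})$. The main step is a dimension-free theorem on recovering an orthogonal matrix from the absolute values of its entries.

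*Keywords:* Power spectrum, Point signatures, Inverse stability, Wasserstein distance, Phase retrieval, Smoothed analysis

## 1. Introduction

Many methods in shape analysis and graph learning replace a graph by a list of descriptors, one for each vertex. Two properties are wanted of such a list. It should be *stable*, so that similar graphs receive similar descriptors. It should also be *informative*, so that only similar graphs do. Laplacian eigenvectors are informative, but they depend on choices of sign and basis and are sensitive to small spectral gaps. This has motivated invariant constructions such as the heat kernel signature [12] and sign-invariant networks [9].

Yacoubou Djima and Yim [15] proposed describing a vertex by its whole spectral measure, stored as a vector of quantiles. They proved that this *power spectrum signature* is Lipschitz in the Wasserstein metric without any assumption on gaps. Their injectivity result, however, requires a signature for every *pair* of vertices, whereas their applications use vertex signatures only. These retain the eigenvalues and the absolute values of the eigenvector entries, and lose about $n^2$ signs.

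For some graphs this loss is real (Example 2.2). We show that it disappears after a small random perturbation of any graph, in the spirit of smoothed analysis [10]. We treat additive random matrices and random changes of edge weights, two kinds of perturbation that [15] proposes for further study.

### 1.1. Contribution and Organization

In Section 2, we reduce the inversion of signatures to the recovery of signs and discuss earlier work.

In Section 3, we prove the main result, Theorem 3.1. It bounds the distance between a perturbed matrix and *every* other symmetric matrix by the Wasserstein distances between their vertex signatures. The unperturbed matrix may have repeated eigenvalues, localized eigenvectors and any symmetry group. To our knowledge, this is the first quantitative inverse theorem for vertex signatures of general graphs.

In Section 4, we determine how many quantiles are needed and separate the power spectrum signature from the heat kernel signature. We then treat random edge weights and unweighted graphs. Two technical lemmas are proved in Appendix A.

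## 2. Power Spectrum Signatures and Lost Signs

### 2.1. Preliminaries and Notation

All matrices are real. We write $\|X\|$ for the operator norm, $\|X\|_F$ for the Frobenius norm, and
$$\|X\|_{\rm rms}=n^{-1/2}\|X\|_F\le\|X\|$$
for an $n\times n$ matrix. Entrywise products and absolute values are written $X\circ Y$ and $|X|$. The submatrix with rows $A$ and columns $B$ is $X[A,B]$. For $\Omega\subset[n]^2$, the matrix $X_\Omega$ agrees with $X$ on $\Omega$ and vanishes elsewhere. The group of diagonal matrices with diagonal entries $\pm1$ is $\mathcal D$. Singular values of linear maps between spaces of matrices refer to the Frobenius inner product.

Let $\operatorname{rk}_tX$ be the number of singular values of $X$ exceeding $t$. Truncating singular value decompositions gives
$$\operatorname{rk}_{s+t}(X+Y)\le\operatorname{rk}_sX+\operatorname{rk}_tY,\quad \operatorname{rk}_{st}(XY)\le\operatorname{rk}_sX+\operatorname{rk}_tY,\quad \operatorname{rk}_tX\le\|X\|_F^2/t^2.\tag{1}$$

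The letters $c,C$ denote positive absolute constants that may change from line to line. We assume that $n$ exceeds an absolute constant, since our probability bounds are otherwise vacuous.

Let $Z$ be a matrix from the Gaussian orthogonal ensemble, with density proportional to $\exp(-\frac n4\operatorname{tr}Z^2)$. We use two standard facts [2]. First, $\mathbb P(\|Z\|>3)\le Ce^{-cn}$. Second, diagonalize $H_0+\sigma Z=U\Lambda U^T$, choosing the order and signs of the eigenvectors uniformly at random. Then, with respect to Haar measure times Lebesgue measure, $(U,\Lambda)$ has density proportional to
$$\prod_{i<j}|\lambda_i-\lambda_j|\,\exp\Big(-\frac{n}{4\sigma^2}\|U\Lambda U^T-H_0\|_F^2\Big).\tag{2}$$

### 2.2. Definitions & Properties

**Definition 2.1.** Let $H=U\Lambda U^T$ with $U\in O(n)$. Following [15], the *power spectrum signature* of the vertex $x$ is
$$\mu_x^H=\sum_jU_{xj}^2\,\delta_{\lambda_j}.$$
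For symmetric matrices $H,H'$, set
$$\Sigma(H,H')=\sum_{x=1}^nW_1(\mu_x^H,\mu_x^{H'}),\qquad d(H,H')=\min_{D\in\mathcal D}\|H-DH'D\|_{\rm rms}.$$

Recall that $W_1$ is the $L^1$ distance between distribution functions, and also between quantile functions. The minimum in $d$ is needed because $H$ and $DHD$ have the same signatures. For two graph Laplacians it is attained at $D=I$, since their off-diagonal entries are nonpositive.

**Example 2.2.** The $4\times4$ rook's graph and the Shrikhande graph are cospectral, vertex-transitive and not isomorphic. Every vertex signature of either graph equals their common eigenvalue distribution. Hence no inverse bound holds for all graphs.

Signatures do always control the absolute values of the eigenvector entries, except near small gaps.

**Proposition 2.3.** *Let $H=U\Lambda U^T$ and $H'=V\Lambda'V^T$, with eigenvalues in increasing order, and let $\Sigma=\Sigma(H,H')$. For $h>0$, let $g(h)$ be the number of $j$ with $\lambda_{j+1}-\lambda_j\le h$. Then*
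$$\sum_j|\lambda_j-\lambda_j'|\le\Sigma,\qquad \sum_{x,j}|U_{xj}^2-V_{xj}^2|\le\frac{20\Sigma}{h}+4g(h).$$

*Proof.* Let $F_x,F_x'$ be the distribution functions of the two signatures at $x$. Their sums over $x$ are the eigenvalue counting functions, so
$$\sum_j|\lambda_j-\lambda_j'|=\int\Big|\sum_x(F_x-F_x')\Big|\le\Sigma.$$

Call $j\in[n-1]$ *bad* if $\lambda_{j+1}-\lambda_j\le h$ or $|\lambda_j-\lambda_j'|+|\lambda_{j+1}-\lambda'_{j+1}|>h/2$. At most $g(h)+4\Sigma/h$ indices are bad. Call the other elements of $\{0,\dots,n\}$ *good*.

Put $\Delta_{xj}=\sum_{i\le j}(U_{xi}^2-V_{xi}^2)$, which vanishes for $j=0,n$. For every other good $j$, we have $F_x-F_x'=\Delta_{xj}$ on $(\lambda_j,\lambda_{j+1})\cap(\lambda_j',\lambda'_{j+1})$. These intervals are disjoint and have length at least $h/2$. Thus
$$\sum_{j\text{ good}}\sum_x|\Delta_{xj}|\le2\Sigma/h.$$
Since $U_{xj}^2-V_{xj}^2=\Delta_{xj}-\Delta_{x,j-1}$, the columns for which $j-1$ and $j$ are both good contribute at most $4\Sigma/h$ to the second sum in the statement. There are at most $2g(h)+8\Sigma/h$ other columns, and each contributes at most $2$. ∎

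### 2.3. Connections to other inverse problems

*The heat kernel signature.* The function $\mathsf{hks}_H(x,t)=(e^{-tH})_{xx}$ is the Laplace transform of $\mu_x^H$. Sun, Ovsjanikov and Guibas [12] proved that a homeomorphism preserving it, between compact manifolds with simple spectra, is an isometry. Their argument recovers signs from the continuity of eigenfunctions, which is unavailable on graphs.

*Spectral invariants of graphs.* For adjacency matrices, vertex signatures are the *eigenvalues and angles* of a graph. Arvind, Fuhlbrück, Köbler and Verbitsky [3] showed that a stronger invariant, involving pairs of vertices, determines almost every graph. Xiang [14] proved that the generalized spectrum does so too. Both results concern exact data.

*Sign retrieval.* Steinerberger and Wu [11] recover an eigenvector from its absolute values when the matrix is known. Here the matrix is unknown, and only orthogonality is available. The matrices $(U_{xj}^2)$ are called orthostochastic [4]. That a generic $U\in O(n)$ is determined by $|U|$ up to row and column signs is implicit in the degree computation of Dey, Görlach and Kaihnsa [5]. This says that each wrong sign pattern works only on a proper subvariety. For stability we must show that $U$ stays far from about $2^{n^2}$ such subvarieties at once.

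### 2.4. Quantile vectors

Let $Q_x(t)=\inf\{s:F_x(s)\ge t\}$. The *$m$-quantile vector* of $x$ is $q_x^H=(Q_x(i/m))_{i=1}^m$. If $\|H\|\le5$, monotonicity gives $\int_0^1|Q_x(t)-Q_x(\lceil mt\rceil/m)|\,dt\le10/m$. Therefore, when $\|H\|,\|H'\|\le5$,
$$W_1(\mu_x^H,\mu_x^{H'})\le\|q_x^H-q_x^{H'}\|_\infty+20/m.\tag{3}$$

## 3. Inverse Stability of Power Spectra

We now state the main result. It applies in particular when $H_0$ is the normalized Laplacian of any graph or the diffusion matrix of any point cloud.

**Theorem 3.1.** *Let $H_0$ be a symmetric $n\times n$ matrix with $\|H_0\|\le2$, let $0<\sigma\le1$, and let $H=H_0+\sigma Z$. With probability at least $1-C/n$, the following hold simultaneously for all symmetric matrices $H'$:*

*(a) $d(H,H')\le C\sigma^{-2}\,\Sigma(H,H')^{c}$ whenever $\Sigma(H,H')\le1$;*

*(b) $d(H,H')\le(n/\sigma)^C\,\Sigma(H,H')$.*

**Remark 3.2.** The stability theorem of [15] gives $\Sigma(H,H')\le n^{5/2}d(H,H')$. By (b), the two distances from $H$ are therefore equivalent up to polynomial factors. Since $H'$ is arbitrary, we may also minimize both sides over relabellings of its vertices. No correspondence between vertices has to be known in advance.

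**Remark 3.3.** For fixed $\sigma$, part (a) says that an average Wasserstein error of $o(1/n)$ per vertex forces $d(H,H')=o(1)$. Theorem 4.1 and (3) show that an error of $20/n$ does not. Thus $1/n$ is the critical resolution.

We use only one property of the eigenvectors of $H$. For $M\ge1$, call a probability measure $\nu$ on $O(n)$ *$M$-smooth* if
$$\nu(Q\mathcal B)\le\exp(Mn^2\|Q-I\|)\,\nu(\mathcal B)$$
for all Borel sets $\mathcal B$ and all $Q\in O(n)$.

**Theorem 3.4 (Sign retrieval).** *Let $U$ have an $M$-smooth law. With probability at least $1-C/n$, all entries satisfy $|U_{xj}|>M^{-2}n^{-8}$, and every $V\in O(n)$ satisfies*
$$\min_{D,D'\in\mathcal D}\|V-DUD'\|_{\rm rms}\le\min\big\{C\sqrt M\,\delta^c,\ (nM)^C\delta\big\},\qquad \delta=\big\||U|-|V|\big\|_{\rm rms}.$$

The proof is a descent. Write $V\approx S\circ U$ with $S\in\{\pm1\}^{n\times n}$, and let $\operatorname{wt}(S)$ be the least number of negative entries of $DSD'$ over $D,D'\in\mathcal D$. Suppose $\operatorname{wt}(S)\le200rn$. There are few enough such patterns to exclude all those for which orthogonality of $S\circ U$ imposes order $rn$ independent conditions on $U$ (Lemma 3.7). If it imposes fewer, then some $V-DUD'$ is close to a matrix of rank at most $r/2$ (Lemma 3.8). This halves the bound on $\operatorname{wt}(S)$, because $U$ cannot agree with a low-rank matrix in many entries (Lemma 3.6).

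### 3.1. Small-ball estimates

Throughout Sections 3.1 and 3.2, $\nu$ is $M$-smooth. Fix a sign matrix $S$ and $0<\eta\le1$. Say that a skew-symmetric matrix $Y$ *leads from $U$ to $U'$* if $\|Y\|\le20$ and, for some $X$ with $\|X\|\le20$,
$$\|U'-U-\eta YU\|\le300\eta^2,\qquad \|S\circ(U'-U)-\eta X\|_{\rm rms}\le300\eta^2.\tag{4}$$
The second condition is used only in Lemma 3.7. In the other applications, $S$ is the all-ones matrix.

**Lemma 3.5.** *Let $\mathcal B\subset O(n)$ be closed and let $R\ge1$ be an integer. Suppose that for each $U\in\mathcal B$ there is a linear map $J_U$ on skew-symmetric matrices with at least $R$ singular values $\ge s$. Suppose also that $\|J_UY\|_{\rm rms}\le C_1\eta$ whenever $Y$ leads from $U$ to a point of $\mathcal B$. Then*
$$\nu(\mathcal B)\le2e^{10M\eta n^2}\Big(\frac{2C_1\eta n}{s\sqrt R}\Big)^R.$$

*Proof.* Let $G$ be skew-symmetric with independent $N(0,1/n)$ entries above the diagonal. Call $G$ *tame at $U$* if $\|G\|\le10$ and $\|S\circ(GU)\|\le10$.

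For unit vectors $a,b$, both $a^TGb$ and $a^T(S\circ(GU))b=\langle G,(S\circ ab^T)U^T\rangle$ are centered Gaussians of variance at most $2/n$. Using a $\frac14$-net of the sphere with at most $9^n$ points, each of the two norms exceeds $10$ with probability at most $81^ne^{-25n/4}\le\frac14$. So $G$ is tame at any given $U$ with probability at least $\frac12$.

Let $\mathcal B_G$ be the set of $U\in\mathcal B$ at which $G$ is tame. If it is nonempty, then $\|e^{\eta G}-I\|\le10\eta$. By smoothness and Fubini's theorem,
$$\tfrac12\nu(\mathcal B)\le\mathbb E\,\nu(\mathcal B_G)\le e^{10M\eta n^2}\,\mathbb E\,\nu(e^{-\eta G}\mathcal B_G)\le e^{10M\eta n^2}\sup_{U_0}\mathbb P(e^{\eta G}U_0\in\mathcal B_G).$$

Fix $U_0$, and suppose that $U_i=e^{\eta G_i}U_0\in\mathcal B_{G_i}$ for $i=1,2$. Expanding $U_0=e^{-\eta G_i}U_i$ gives
$$\|U_2-U_1-\eta(G_2U_2-G_1U_1)\|\le100\eta^2,\qquad\|U_2-U_1\|\le20\eta.$$
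Hence $G_2-G_1$ leads from $U_1$ to $U_2$, with $X=S\circ(G_2U_2-G_1U_1)$. It follows that $\|J_{U_1}(G_2-G_1)\|_F\le C_1\eta\sqrt n$.

Keep $G_1$ fixed. The projection of every possible $G_2$ onto a fixed $R$-dimensional subspace then lies in a fixed ball of radius $C_1\eta\sqrt n/s$. The coordinates of $G$ in an orthonormal basis are independent with variance $2/n$. A ball of radius $\rho$ in $\mathbb R^R$ has standard Gaussian measure at most $(e\rho^2/R)^{R/2}$, and the claim follows. ∎

For $r\in[n]$, put
$$\kappa_r=\frac{c_0r}{Mn},$$
where $c_0$ is a sufficiently small absolute constant. If $\eta\le\kappa_r$, then $2e^{10M\eta n^2}\le\kappa_r^{-rn}$.

The next lemma is an approximate form of the counting argument for matrix rigidity [13].

**Lemma 3.6.** *With probability at least $1-C/n$, a matrix $U\sim\nu$ has the following properties.*

*(i) All entries satisfy $|U_{xj}|>M^{-2}n^{-8}$.*

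*(ii) If $r\in[n]$, $\operatorname{rank}X\le r$, $\|X\|\le1$ and $\|(U-X)_\Omega\|_{\rm rms}\le\kappa_r^{51}$, then $|\Omega|<200rn$.*

*Proof.* For fixed $\Omega$ and $X$, consider
$$\mathcal B=\{U:\|(U-X)_\Omega\|_{\rm rms}\le\eta^2\},\qquad J_UY=(YU)_\Omega.$$
By (4), Lemma 3.5 applies with $C_1=302$. The map $J_U$ is a contraction of rank at most $|\Omega|$. On skew-symmetric matrices, the functional $Y\mapsto(YU)_{xj}$ has squared norm $\frac12(1-U_{xj}^2)$.

For (i), take a single position, $X=0$ and $\eta=1/(Mn^4)$. We may use $R=1$ and $s=\frac12$, so $\nu(\mathcal B)\le Cn^{-3}$. Now sum over the $n^2$ positions.

For (ii), write $\kappa=\kappa_r$ and take $\eta=\kappa^{25}$. It suffices to exclude sets with $|\Omega|=200rn$. The squared singular values of $J_U$ sum to at least $(|\Omega|-n)/2\ge|\Omega|/4$. So at least $|\Omega|/8=25rn$ of these squares are $\ge\frac18$, and
$$\nu(\mathcal B)\le\kappa^{-rn}\big(C\kappa^{25}\sqrt{n/r}\big)^{25rn}\le\kappa^{599rn}.$$

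There are at most $(en^2/|\Omega|)^{|\Omega|}\le\kappa^{-200rn}$ choices of $\Omega$. Every admissible $X$ factors as $X_1X_2^T$ with $n\times r$ contractions $X_i$. Taking nets for the factors, we can approximate all such $X$ within $\eta^2/2$ in operator norm by at most $(12/\eta^2)^{2rn}\le\kappa^{-102rn}$ matrices. Since $\kappa^{51}\le\eta^2/2$, the failure probability at rank $r$ is at most $\kappa^{297rn}$. The sum over $r$ is at most $2^{-n}$. ∎

For a sign matrix $S$ and $U,V\in O(n)$, define a map on skew-symmetric matrices by
$$J_{S,U,V}\,Y=(S\circ(YU))V^T+V(S\circ(YU))^T.$$
When $V=S\circ U$, this is the linearization of the condition that $S\circ U$ be orthogonal. Let $N=10^9$.

**Lemma 3.7.** *With probability at least $1-2^{-n}$, the following holds for all $r\in[n]$, all sign matrices $S$ and all $V\in O(n)$. If $\operatorname{wt}(S)\le200rn$ and $\|S\circ U-V\|_{\rm rms}\le\kappa_r^{2N}$, then $J_{S,U,V}$ has fewer than $10^{-6}rn$ singular values $\ge\kappa_r^{312}$.*

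*Proof.* Fix $r$ and $S$, and put $\kappa=\kappa_r$ and $\eta=\kappa^N$. Let $\mathcal B$ be the set of $U$ for which some $V$ violates the assertion. It is closed by compactness. For each $U\in\mathcal B$, choose such a $V$ and set $J_U=J_{S,U,V}$.

Suppose $Y$ leads from $U$ to $U'\in\mathcal B$. Let $V'$ be the matrix chosen for $U'$, and put $\Delta=V'-V$. By (4),
$$\Delta=\eta\,S\circ(YU)+E=\eta X+E',\qquad\|E\|_{\rm rms},\ \|E'\|_{\rm rms}\le302\eta^2.$$
In particular $\|\Delta\|_{\rm rms}\le C\eta$. Since $\|\Delta\|\le2$,
$$\|\Delta\Delta^T\|_{\rm rms}\le\eta\|X\|\,\|\Delta\|_{\rm rms}+2\|E'\|_{\rm rms}\le C\eta^2.$$
Orthogonality of $V$ and $V'$ gives $\Delta V^T+V\Delta^T=-\Delta\Delta^T$. Therefore $\|J_UY\|_{\rm rms}\le C\eta$.

Lemma 3.5 with $R=\lceil10^{-6}rn\rceil$ now yields
$$\nu(\mathcal B)\le\kappa^{-rn}\kappa^{(N-313)R}\le\kappa^{998rn}.$$
The number of matrices $S$ under consideration is at most $4^n\sum_{i\le200rn}\binom{n^2}{i}\le\kappa^{-201rn}$. Sum over $S$ and $r$. ∎

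### 3.2. Recovering the signs

The remaining ingredient is deterministic. For $0<\theta<1$, put
$$\Phi(X)=\log\det(I+\theta^{-2}XX^T),\qquad\ell=\log(1/\theta).$$
Lemma A.1 shows that a matrix whose random off-diagonal blocks have small $\Phi$ is close to a diagonal matrix plus a matrix of low rank.

**Lemma 3.8.** *Let $U,V\in O(n)$ and let $S$ be a sign matrix with $\|S\circ U-V\|_{\rm rms}\le\theta\le1/e$. Suppose $J_{S,U,V}$ has at most $R$ singular values $\ge\theta^2$, where $R\ge n^2\theta^2$ is a real number. Then there are $D,D'\in\mathcal D$ with*
$$\operatorname{rk}_{24\theta^{1/3}}(V-DUD')\le10^5R/n.$$

*Proof.* Let $D_y\in\mathcal D$ have row $y$ of $S$ on its diagonal, and let $K_y=VD_yU^T\in O(n)$. Then
$$(J_{S,U,V}Y)_{yx}=\sum_zY_{yz}(K_y)_{xz}+\sum_zY_{xz}(K_x)_{yz}.$$
Take a partition $[n]=A\sqcup B\sqcup T$. Restrict the input $Y$ to positions in $(T\times B)\cup(B\times T)$, and the output to positions in $(T\times A)\cup(A\times T)$. For $y\in T$ and $x\in A$ the second sum vanishes. The resulting compression is therefore isometrically equivalent to $\bigoplus_{y\in T}K_y[A,B]$.

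This compression has at most $n^2$ singular values. All are at most $1$, and at most $R$ are $\ge\theta^2$. Hence
$$\sum_{y\in T}\Phi(K_y[A,B])\le R\log(1+\theta^{-2})+n^2\theta^2\le4R\ell.$$

Now place each index in $A$, $B$ or $T$ independently and uniformly. Let $K_y^\circ$ be $K_y$ with row $y$ and column $y$ replaced by those of the identity. Then
$$\mathbb E\,\Phi(K_y^\circ[A,B])=\mathbb E\big[\Phi(K_y[A,B])\mid y\in T\big],$$
and these expectations sum over $y$ to at most $12R\ell$.

Write $u_y,v_y$ for the rows of $U,V$, viewed as column vectors. We have $\sum_y\|D_yu_y-v_y\|^2\le n\theta^2$. By Markov's inequality, some $y$ satisfies both
$$\mathbb E\,\Phi(K_y^\circ[A,B])\le24R\ell/n\quad\text{and}\quad\|D_yu_y-v_y\|\le2\theta.$$
The second inequality says that $\|K_ye_y-e_y\|\le2\theta$, and by orthogonality the same holds for $K_y^T$. Thus $\|K_y-K_y^\circ\|\le4\theta$. Applying Lemma A.1 to $K_y^\circ$ gives a diagonal matrix $\Gamma$ with
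$$\operatorname{rk}_s(K_y-\Gamma)\le k,\qquad s=12\theta^{1/3},\quad k=31200R/n.$$

Every subspace of dimension greater than $k$ contains a unit vector $v$ with $\|(K_y-\Gamma)v\|\le s$, and then $\big|\|\Gamma v\|-1\big|\le s$. So at most $k$ diagonal entries of $\Gamma$ have absolute value above $1+s$, and at most $k$ have absolute value below $1-s$. Let $D\in\mathcal D$ carry the signs of $\Gamma$. By (1), $\operatorname{rk}_{2s}(K_y-D)\le3k$. Finally, $(K_y-D)UD_y=V-DUD_y$. ∎

*Proof of Theorem 3.4.* Suppose $U$ satisfies the conclusions of Lemmas 3.6 and 3.7. Given $V$, choose $S$ with $\|S\circ U-V\|_{\rm rms}=\delta$.

*One step of the descent.* Suppose $r\ge1$ satisfies $\operatorname{wt}(S)\le200rn$ and $\delta\le\kappa_r^{2N}$, and put $r'=\lfloor r/2\rfloor$. By Lemma 3.7, we may apply Lemma 3.8 with $\theta=\kappa_r^{156}$ and $R=10^{-6}rn$. Truncating a singular value decomposition gives
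$$U-DVD'=2X+E,\qquad\operatorname{rank}X\le r',\quad\|X\|\le1,\quad\|E\|\le24\kappa_r^{52}.\tag{5}$$
Let $\Omega$ be the set of negative entries of $DSD'$. Then $\|(U+DVD')_\Omega\|_{\rm rms}\le\delta$, and so
$$\|(U-X)_\Omega\|_{\rm rms}\le13\kappa_r^{52}.$$

If $r\ge2$, then $\kappa_{r'}\ge\kappa_r/3$, so the right side is at most $\kappa_{r'}^{51}$ for small $c_0$. Lemma 3.6(ii) gives $\operatorname{wt}(S)\le|\Omega|<200r'n$.

If $r=1$, then $X=0$ and $13\sqrt n\,\kappa_1^{52}<M^{-2}n^{-8}$. Lemma 3.6(i) forces $\Omega=\emptyset$. In this case $S\circ U=DUD'$, and $\|V-DUD'\|_{\rm rms}=\delta$.

*Iteration.* The minimum in the theorem never exceeds $2$. If $\delta>\kappa_n^{2N}$, it is therefore at most $C\sqrt M\,\delta^{1/(4N)}$. Otherwise start at $r=n$, where the hypothesis on $\operatorname{wt}(S)$ is automatic. Replace $r$ by $r'$ for as long as $r'\ge1$ and $\delta\le\kappa_{r'}^{2N}$.

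If $\delta\le\kappa_1^{2N}$, we reach $r=1$, and the minimum is at most $\delta$. If not, we stop at some $r\ge2$ with $\delta>(\kappa_r/3)^{2N}$. Then (5) gives
$$\|V-DUD'\|_{\rm rms}\le C\sqrt{r/n}\le C\sqrt M\,\delta^{1/(4N)}.$$
This proves the first bound. The second is immediate when $\delta\le\kappa_1^{2N}$, and otherwise follows from $2\le2\kappa_1^{-2N}\delta$. ∎

### 3.3. From signs to matrices

*Proof of Theorem 3.1.* Write $H=U\Lambda U^T$ with increasing eigenvalues and uniformly random eigenvector signs. By Lemma A.2 and the bound on $\|Z\|$, with probability at least $1-C/n$,
$$\|\Lambda\|\le5,\qquad g(h)\le C\sqrt{n^3h/\sigma}\quad\text{for all }h>0.\tag{6}$$

Condition on such a $\Lambda$. By (2), the density of $U$ is proportional to $\exp\big(\frac n{2\sigma^2}\operatorname{tr}(H_0U\Lambda U^T)\big)$. Replacing $U$ by $QU$ changes the trace by at most $20n\|Q-I\|$. So this law is $M$-smooth with $M=10/\sigma^2$, and we may assume that $U$ satisfies the conclusion of Theorem 3.4.

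Let $H'=V\Lambda'V^T$, $\Sigma=\Sigma(H,H')$ and $\delta=\||U|-|V|\|_{\rm rms}$. Since $DHD=(DUD')\Lambda(DUD')^T$, the first part of Proposition 2.3 gives
$$d(H,H')\le10\min_{D,D'}\|V-DUD'\|_{\rm rms}+\Sigma.\tag{7}$$

For (b), take $h=c\sigma/n^3$, so that $g(h)=0$. Proposition 2.3 and the lower bound on the entries of $U$ give
$$\delta\le\sum_{x,j}\frac{|U_{xj}^2-V_{xj}^2|}{|U_{xj}|}\le(n/\sigma)^C\,\Sigma.$$
Now insert the linear bound of Theorem 3.4 into (7).

For (a), we may assume $0<\Sigma\le1$. Take $h=\Sigma^{2/3}/n$. Since $(|a|-|b|)^2\le|a^2-b^2|$, Proposition 2.3 and (6) give $\delta^2\le C\sigma^{-1/2}\Sigma^{1/3}$. Now insert the Hölder bound of Theorem 3.4 into (7). ∎

## 4. Applications

### 4.1. The number of quantiles, and a comparison with the heat kernel signature

It is observed in [15] that larger graphs need more quantiles. The next theorem shows that the correct number is linear in $n$. It also shows that the same information becomes far less accessible after a Laplace transform.

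**Theorem 4.1.** *Let $H$ be as in Theorem 3.1, with $\sigma\ge1/n$ and least eigenvalue $\lambda_1$. Consider $m$-quantile vectors, and put $\epsilon=\min(1,n/m)$. With probability at least $1-C/n$, the following hold.*

*(a) Every symmetric $H'$ with $\|H'\|\le5$ and $\max_x\|q_x^H-q_x^{H'}\|_\infty\le1/m$ satisfies $d(H,H')\le C\sigma^{-2}\epsilon^c$.*

*(b) There is a symmetric $H'$, with the same eigenvalues as $H$ and with $\|H'-H_0\|\le3\sigma$, such that for all $x$*
$$q_x^{H'}=q_x^H,\qquad\sup_{t\ge0}e^{t\lambda_1}\big|\mathsf{hks}_H(x,t)-\mathsf{hks}_{H'}(x,t)\big|\le e^{-c\sqrt{n/\log n}},$$
*and yet $d(H,PH'P^T)\ge c\sigma^4\epsilon^{18}$ for every permutation matrix $P$.*

The factor $e^{t\lambda_1}$ only shifts the bottom of the spectrum to zero, as for a Laplacian.

*Proof.* In (a), inequality (3) gives $\Sigma\le21n/m$. If $m\ge21n$, apply Theorem 3.1(a). Otherwise use $d\le10$.

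For (b), condition on $\Lambda$ satisfying (6), and let $\nu$ be the law of $U$. We partition $O(n)$ into few cells on which the descriptors agree, and show that cells of small diameter have small measure.

*The cells.* Each $q_x$ is a nondecreasing sequence of $m$ eigenvalues. It therefore takes at most $\binom{n+m}{n}\le(2e/\epsilon)^n$ values.

By (6), the numbers $s_j=\lambda_j-\lambda_1$ with $j\ge2$ lie in $O(\log n)$ dyadic intervals $[a,2a)$. On each such interval,
$$\sum_{s_j\in[a,2a)}U_{xj}^2e^{-ts_j}=\sum_{i\ge0}e^{-2at}\frac{(2at)^i}{i!}\,b_i,\qquad b_i=\sum_{s_j\in[a,2a)}U_{xj}^2\Big(1-\frac{s_j}{2a}\Big)^i\in[0,2^{-i}].$$
The coefficients of the $b_i$ are nonnegative and sum to one. Record $U_{x1}^2$ and, for each interval, the numbers $b_0,\dots,b_{k-1}$, all rounded down to multiples of $2^{-k}$. This record determines $e^{t\lambda_1}\mathsf{hks}_H(x,t)$ within $C2^{-k}\log n$ for every $t\ge0$. For $k=\lfloor c\sqrt{n/\log n}\rfloor$, it takes at most $2^n$ values.

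Partition the set $\{U:\|U\Lambda U^T-H_0\|\le3\sigma\}$ according to the quantile vectors and records of all vertices. There are at most $(4e/\epsilon)^{n^2}$ cells.

*Small balls.* Fix $X$, and let $\mathcal B=\{U:\|U\Lambda U^T-X\|_{\rm rms}\le\eta^2\}$. By (4), Lemma 3.5 applies, with an absolute constant $C_1$, to the commutator $J_UY=[Y,U\Lambda U^T]$. Its singular values are $\lambda_j-\lambda_i$ for $i<j$.

By (6), at most $n/4$ gaps are $\le c\sigma/n$. So $\lambda_j-\lambda_i\ge c\sigma/4$ whenever $j-i\ge n/2$, and there are at least $n^2/9$ such pairs. Taking $\eta=c\sigma^2\epsilon^9$ gives
$$\nu(\mathcal B)\le2e^{100\eta n^2/\sigma^2}(C\eta/\sigma)^{n^2/9}\le(\epsilon/100)^{n^2}.$$

Suppose that every $H'$ arising from the cell of $U$ satisfies $d(H,PH'P^T)\le\eta^2$ for some $P$. Then this cell is covered by $2^nn!\le4^{n^2}$ sets of the form $\mathcal B$. The union of all cells that can be covered in this way has measure at most $(16e/100)^{n^2}\le2^{-n^2}$. Outside this union and the event $\|Z\|>3$, the cell of $U$ contains the required matrix. ∎

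### 4.2. Random edge weights

A weighted graph is a symmetric nonnegative matrix $w$ with positive degrees $d_x=\sum_yw_{xy}$. Loops are allowed, as they are in diffusion maps. Its volume is $\operatorname{vol}w=\sum_xd_x$, and its normalized Laplacian is $L_w=I-(w_{xy}/\sqrt{d_xd_y})$. In the next result, the perturbed object is itself a graph.

**Theorem 4.2.** *Let $w^0$ be any symmetric matrix with entries in $[0,1]$, and let $0<\sigma\le1$. Let $w=w^0+\sigma\xi$, where $\xi$ is symmetric and the entries $\xi_{xy}$, $x\le y$, are independent and uniform on $[0,1]$. With probability at least $1-C/n$, every weighted graph $w'$ on $[n]$ satisfies*
$$\|L_w-L_{w'}\|_F+\Big\|\frac w{\operatorname{vol}w}-\frac{w'}{\operatorname{vol}w'}\Big\|_F\le(n/\sigma)^C\,\Sigma(L_w,L_{w'}).$$

*Proof.* In this proof, $P$ denotes quantities of the form $(n/\sigma)^C$. Define
$$\Psi(w)=n^{-2}(\operatorname{vol}w)(I-L_w).$$
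Direct substitution shows that $\Psi$ is a diffeomorphism of the set of symmetric matrices with positive entries. Its inverse is $\Psi^{-1}(H)=n^2H\circ\phi\phi^T$, where $\phi$ is the unit Perron vector of $H$. Let $f$ be the density of $H=\Psi(w)$, and note that $\|H\|=n^{-2}\operatorname{vol}w\le2$.

Call $w$ *interior* if all $\xi_{xy}$ lie in $[n^{-3},1-n^{-3}]$. This has probability at least $1-2/n$. For interior $w$, the formula for $\Psi$ shows that its derivative satisfies $\|\Psi'(w)\|\le P$, and that the least entry $a$ of $H$ is at least $1/P$.

The top eigenvalue of $H$ exceeds the next by at least $a$. To see this, write $H=a\mathbf 1\mathbf 1^T+H_1$. By interlacing, the second eigenvalue of $H$ is at most $\lambda_{\max}(H_1)$. Testing on a nonnegative top eigenvector of $H_1$ gives $\lambda_{\max}(H)\ge\lambda_{\max}(H_1)+a$.

Thus $\phi\phi^T$ is the integral of the resolvent over a circle at distance at least $1/P$ from the spectrum. The first two derivatives of $\Psi^{-1}$ are therefore bounded by $P$ within distance $1/P$ of $H$. For $\|E\|\le1/P$, we obtain
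$$\|\Psi^{-1}(H+E)-w\|\le P\|E\|,\qquad\|\Psi'(w)\,(\Psi^{-1})'(H+E)-\mathrm{Id}\|\le P\|E\|.$$

Choose $\tau=(\sigma/n)^C$ sufficiently small. For $\|E\|\le3\tau$, the point $\Psi^{-1}(H+E)$ remains in the support of $w$, and the Jacobian determinant changes by a factor of at most $2$. So $f(H+E)\ge f(H)/2$. For an independent $Z$, the density of $H+\tau Z$ is consequently at least $f/4$ on the image of the interior points.

Apply Theorem 3.1(b) to $H+\tau Z$, conditionally on $H$. By the comparison of densities, with probability at least $1-C/n$ the matrix $H$ itself satisfies $d(H,H')\le P\,\Sigma(H,H')$ for all $H'$. Take $H'=n^{-2}(\operatorname{vol}w)(I-L_{w'})$. Both matrices are nonnegative, so $D=I$ is optimal, and
$$\|L_w-L_{w'}\|_F\le P\,\Sigma(L_w,L_{w'}).$$

Finally, let $\phi'_x=\sqrt{d'_x/\operatorname{vol}w'}$. Then $L_{w'}\phi'=0$, so $\|L_w\phi'\|\le\|L_w-L_{w'}\|$. The spectral gap of $L_w$ is at least $1/P$, and $\phi,\phi'$ are nonnegative unit vectors. Hence $\|\phi-\phi'\|\le P\|L_w-L_{w'}\|$. The identity $w/\operatorname{vol}w=(I-L_w)\circ\phi\phi^T$ and its analogue for $w'$ finish the proof. ∎

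### 4.3. Distinguishing unweighted graphs

Adding noise before computing signatures removes obstructions such as Example 2.2, for every graph.

**Corollary 4.3.** *Let $G$ be a simple graph on $n$ vertices with degrees between $1$ and $\Delta$. Let $H=L_G+\sigma Z$ with $0<\sigma\le1$, and let $m\ge C\sigma^{-C}n$. With probability at least $1-C/n$, the following holds for every graph $G'$ of the same kind and every symmetric $H'$ with $\|H'-L_{G'}\|\le3\sigma$. If a bijection matches the $m$-quantile vectors of $H$ and $H'$ within $1/m$ in each coordinate, then under this bijection $G$ and $G'$ differ in at most $25\Delta^2\sigma^2n$ edges. In particular, for $\sigma=n^{-2}$ the bijection is an isomorphism.*

*Proof.* Assume $\|Z\|\le3$, and relabel by the bijection. By (3) and Theorem 3.1(a), $d(H,H')\le\sigma$, so $d(L_G,L_{G'})\le7\sigma$. For every $D\in\mathcal D$, an edge present in just one graph contributes at least $2/\Delta^2$ to $\|L_G-DL_{G'}D\|_F^2$. ∎

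## 5. Conclusion and Future Work

After a small random perturbation, the signs discarded by vertex power spectra are stably determined by orthogonality. The signatures then determine the graph at the optimal Wasserstein resolution, and order $n$ quantiles per vertex suffice to record them.

Three limitations suggest further work. First, our exponents are poor: the proof gives only $c=10^{-11}$ in Theorem 3.1(a), and we do not know whether a linear bound independent of $n$ holds. Second, the proof gives no efficient algorithm for finding the signs. Third, both noise models perturb every matrix entry, including the diagonal. We have not treated noise confined to the existing edges of a sparse graph or to the positions of a point cloud.

## Appendix A. Rank and Gap Lemmas

Arguments that find rank in off-diagonal blocks are familiar from quadratic anti-concentration; see, for example, [7]. We need a version for approximate rank that loses no power of $n$. Recall $\Phi$ and $\ell$ from Section 3.2, with $\Phi=0$ for an empty matrix.

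**Lemma A.1.** *Let $K$ be an $n\times n$ matrix and $k>0$. Place each index independently and uniformly in one of $T_1,T_2,T_3$. If $\mathbb E\,\Phi(K[T_1,T_2])\le k\ell$, then some diagonal matrix $\Gamma$ satisfies $\operatorname{rk}_{8\theta^{1/3}}(K-\Gamma)\le1300k$.*

*Proof.* For a partition $[n]=A\sqcup B\sqcup T$, put $X=K[A,B]$ and
$$\alpha=K[T,B](\theta^2I+X^TX)^{-1/2},\qquad\beta=(\theta^2I+XX^T)^{-1/2}K[A,T],\qquad E=K[T,T]-\alpha X^T\beta.$$
For $x,z\in T$, let $a_x$ be the squared norm of row $x$ of $\alpha$, and let $b_z$ be the squared norm of column $z$ of $\beta$. For $x\ne z$, put
$$h_{xz}=\frac{E_{xz}^2}{\theta^2(1+a_x)(1+b_z)}.$$
Define
$$\Xi=\Phi(X)+\sum_x\log(1+a_x)+\sum_z\log(1+b_z)+\sum_{x\ne z}\log(1+h_{xz}).$$

*Step 1: $\Xi$ is small on average.* We have
$$e^{\Phi(X)}=\det\begin{pmatrix}I&X/\theta\\-X^T/\theta&I\end{pmatrix}.$$
Moving $x$ from $T$ to $A$ and $z$ from $T$ to $B$ adds two rows and two columns to this matrix. The Schur complement of the old block is
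$$\begin{pmatrix}1+a_x&E_{xz}/\theta\\-E_{xz}/\theta&1+b_z\end{pmatrix}.$$
So the two moves separately increase $\Phi$ by $\log(1+a_x)$ and $\log(1+b_z)$, and their mixed second difference is $\log(1+h_{xz})$.

Place each index independently in $A$ with probability $p$, in $B$ with probability $q$, and otherwise in $T$. Let $\varphi(p,q)=\mathbb E\,\Phi(X)$. Differentiating the product measure gives
$$\partial_p\varphi=\frac{\mathbb E\sum_x\log(1+a_x)}{1-p-q},\qquad\partial_p\partial_q\varphi=\frac{\mathbb E\sum_{x\ne z}\log(1+h_{xz})}{(1-p-q)^2},$$
and similarly for $\partial_q\varphi$. Thus
$$\mathbb E\,\Xi\le\varphi+\partial_p\varphi+\partial_q\varphi+\partial_p\partial_q\varphi.$$
The function $\varphi$ is nondecreasing in each variable, vanishes on the axes, and satisfies $\varphi(\frac13,\frac13)\le k\ell$. Choosing $(p,q)$ uniformly in $[0,\frac13]^2$ therefore gives $\mathbb E\,\Xi\le(1+3+3+9)k\ell=16k\ell$.

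*Step 2: $\Xi$ controls the block on $T$.* Let
$$\rho(T)=\min_{\Gamma\text{ diagonal}}\operatorname{rk}_{2\theta^{1/3}}(K[T,T]-\Gamma),\qquad m=\Xi/\ell,\qquad t=\theta^{-1/3}.$$
We claim that $\rho(T)\le26m$.

Since $\log(1+t)\ge\ell/3$, at most $3m$ of the numbers $a_x,b_z,h_{xz}$ exceed $t$. Delete from $T$ one index of each such number, and restrict $\alpha,\beta,E$ to the remaining indices. For $0\le u\le t$, concavity gives $u\le3t\log(1+u)/\ell$. So each of the remaining sums $\sum a_x$, $\sum b_z$ and $\sum h_{xz}$ is at most $3tm$.

The off-diagonal part $E^\circ$ of the restricted $E$ satisfies
$$\|E^\circ\|_F^2\le\theta^2(2t)^2\cdot3tm=12\theta m,$$
so $\operatorname{rk}_{\theta^{1/3}}E^\circ\le12m$. Moreover,
$$\operatorname{rk}_{\sqrt t}\alpha\le3m,\qquad\operatorname{rk}_{\sqrt t}\beta\le3m,\qquad\operatorname{rk}_{\theta t}X\le\frac{\Phi(X)}{\log(1+t^2)}\le\tfrac32m.$$
As $\theta t^2=\theta^{1/3}$, inequality (1) gives $\operatorname{rk}_{\theta^{1/3}}(\alpha X^T\beta)\le\frac{15}2m$. Restoring the deleted rows and columns adds rank at most $6m$. The claim follows.

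*Step 3: assembling the blocks.* We may generate $A$ and $B$ by keeping the elements of $T_2$ and $T_3$ independently with probabilities $3p$ and $3q$. Then $T_1\subset T$, so
$$\mathbb E\rho(T_1)\le\mathbb E\rho(T)\le416k.$$
By symmetry, the same bound holds for $T_2$ and $T_3$. For $i\ne j$, the estimate used for $X$ in Step 2 gives $\mathbb E\operatorname{rk}_{\theta^{1/3}}K[T_i,T_j]\le\frac32k$. Hence some partition satisfies
$$\sum_i\rho(T_i)+\sum_{i\ne j}\operatorname{rk}_{\theta^{1/3}}K[T_i,T_j]\le1257k.$$
Adding the block diagonal part and the six off-diagonal blocks by (1) completes the proof. ∎

Aizenman et al. [1] bound the probability that $H_0+\sigma Z$ has several eigenvalues in a given interval. We need to count small gaps at all scales with high probability. We use the weighted Markov–Bernstein inequality [6, 8]: if $F(t)=p(t)e^{-t^2/2}$, where $p$ is a polynomial of degree at most $n$, then
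$$\int_{\mathbb R}|F'|\le C\sqrt n\int_{\mathbb R}|F|.\tag{8}$$

**Lemma A.2.** *With probability at least $1-4/n$, the eigenvalues of $H_0+\sigma Z$ satisfy $g(h)\le C\sqrt{n^3h/\sigma}$ for all $h>0$.*

*Proof.* Order the eigenvalues at random, as in (2). Given $U$ and the other eigenvalues, $\lambda_i$ has density $|F|$, where
$$F(t)\propto\prod_{j\ne i}(t-\lambda_j)\,\exp\Big(-\frac n{4\sigma^2}\big(t-(U^TH_0U)_{ii}\big)^2\Big).$$
Rescaling (8) gives $\int|F'|\le Cn/\sigma$.

The set of points within $h$ of a zero of $F$ is a union of nonoverlapping intervals of length at most $h$, each with a zero as an endpoint. On each of them, $\int|F|\le h\int|F'|$. So the conditional probability that $\lambda_i$ lies within $h$ of another eigenvalue is at most $Cnh/\sigma$.

If $g(h)\ge2k-1$, then $k$ of the small gaps have positions of the same parity, and so involve disjoint pairs of eigenvalues. Hence there is a set $I$ of $k$ labels such that each $\lambda_i$ with $i\in I$ is within $h$ of some $\lambda_j$ with $j\notin I$. For fixed $I$, the event for one $i\in I$ does not involve the other eigenvalues labelled by $I$. Conditioning successively gives
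$$\mathbb P\big(g(h)\ge2k-1\big)\le\binom nk\Big(\frac{Cnh}\sigma\Big)^k.$$

For $h_k=c\sigma k^2/n^3$, the right side is at most $(k/n)^k$. Only $k\le n/2$ can occur, and $\sum_{k\le n/2}(k/n)^k\le4/n$. Outside these events, $g(h_k)\le2k-2$ for every $k$. Taking $k=\lceil\sqrt{h/h_1}\rceil$ gives $g(h)\le2\sqrt{h/h_1}$. ∎
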